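# THE PRICE OF THRESHOLDING ONCE PER EPOCH: TIGHT BOUNDS FOR WIDE-BLOCK COORDINATE DESCENT ON GAUSSIAN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## Abstract

The SBCD-HTP algorithm runs an epoch of gradient steps, each on the current support together with a randomly drawn one of $k$ coordinate blocks, and then applies one hard thresholding. It was proposed with the claim that $O(\log(1/\epsilon))$ thresholdings reach the usual statistical error. We determine how many it needs for least squares with an $n\times d$ Gaussian design and an $s^*$-sparse signal. We assume exact partial gradients, a sparsity level $2s^*\le s\lesssim\sqrt{n/\log d}$, wide blocks ($d/k\gtrsim n$), and a step size of at most $nk/d$, the inverse block smoothness. Our lower bounds are worst-case over the starting point and the signal.

The answer depends on $\Gamma=d\sqrt{2s^*\log(d/s)}/n^{3/2}$. Without noise, global convergence has a sharp threshold at $k=\Gamma$ blocks. Above it, the optimal number of thresholdings for small $\epsilon$ is $\Theta((\Gamma+\frac d{nk})\log\frac1\epsilon)$. With noise and $s=O(s^*)$, the best error after $R$ thresholdings, past a burn-in, exceeds the claimed error by the factor $d/(n\min\{k,R\})$, up to a logarithm. The claimed guarantees therefore fail even when the restricted condition number is close to one.

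## 1 Introduction

Hard thresholding methods are a standard approach to the sparsity-constrained problem
$$\min_w F(w)\quad\text{s.t.}\quad\|w\|_0\le s.\tag{1}$$
Most of them threshold after every gradient step. Their usual analyses give $O(\kappa\log(1/\epsilon))$ thresholdings, where $\kappa$ is the restricted condition number.

Anonymous (n.d.) proposed Semi-stochastic Block Coordinate Descent Hard Thresholding Pursuit (SBCD-HTP), which makes two changes. It thresholds once per epoch, and each inner step updates the support of the snapshot as well as a random block. Their Theorem 1 asserts that, with $k=10$ blocks, every epoch halves the optimization error under restricted strong convexity and smoothness. These conditions control only sparse vectors, whereas the inner iterates are dense. This raises the following question:

*How few thresholdings can this scheme use when its step size, epoch length and number of blocks are tuned?*

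We answer it for Gaussian least squares with exact partial gradients, $2s^*\le s\lesssim\sqrt{n/\log d}$, $k\lesssim d/n$ and step size at most $nk/d$. Put
$$\sigma=\sqrt{\frac{2\log(d/s)}n},\qquad\delta=\sigma\sqrt{s^*},\qquad\alpha=\frac{nk}d,\qquad\Gamma=\frac{\delta d}n.\tag{2}$$

Table 1: SBCD-HTP in this setting, in the worst case over start and signal. The last two rows assume that $k$ is above the threshold. The last row takes $s=O(s^*)$, noise level $\nu$, and $R$ past the burn-in of Corollary 2.

| | Claimed for $k=10$ | This paper, with optimal tuning |
|---|---|---|
| Global convergence | $n\gtrsim s\log(d/s)$ | sharp threshold at $k=\Gamma$ |
| Thresholdings, no noise | $O(\log\frac1\epsilon)$ | $\Theta((\Gamma+\frac d{nk})\log\frac1\epsilon)$ |
| Error after $R$ thresholdings | $O(\delta\nu)$ | $\widetilde\Theta\big(\delta\nu\cdot\frac d{n\min\{k,R\}}\big)$ |

Within this setting, our results have three consequences.

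- **The number of blocks decides convergence.** For fixed $k$, the critical sample size is $(2s^*(d/k)^2\log(d/s))^{1/3}$. Raising $s$ changes only the logarithm.
- **The claimed complexity is attainable in one regime.** $O(\log(1/\epsilon))$ thresholdings suffice exactly when $k=\Theta(d/n)$ and $n=\Omega(d^{2/3}(s^*\log(d/s))^{1/3})$.
- **Few thresholdings and the claimed error are incompatible when $d\gg n$.** For $s=O(s^*)$, coming within a constant factor of that error requires $\Omega(d/n)$ thresholdings.

The mechanism is a budget on step sizes. A wide block can fit the residual by itself, so the total effective step of an epoch is at most about $\alpha$, however long the epoch is. The $k$ blocks share this budget, and a coordinate outside the support receives at most about $n/d$ on average. A missing coordinate of a flat signal needs an effective step of $\delta$ to displace spurious coordinates, and $\Gamma$ is the ratio of these two numbers. Random blocks help because they occasionally concentrate the budget in the right place.

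## 2 Related Work

Iterative hard thresholding solves our instances with $O(\log(1/\epsilon))$ thresholdings once $n\gtrsim s\log(d/s)$ (Blumensath & Davies, 2009; Jain et al., 2014). It can use a constant step because it thresholds immediately. Li et al. (2016) and Chen & Gu (2016) gave variance-reduced and block versions, and Zhou et al. (2018) studied the number of thresholdings as a cost. Shang et al. (2019) also threshold once per epoch. Zhou & Lin (2026) observe that the entry of a missing coordinate is governed by the step-size mass accumulated between thresholdings. Our block weights are this mass, discounted by the decay of the residual.

Known barriers on the sparsity level grow with $\kappa$ (Liu & Barber, 2018; Axiotis & Sviridenko, 2022; Lin et al., 2026). So does the smooth-case lower bound of Garber (2026) for sparse projection oracles. Our bounds concern one family of algorithms, but they are polynomial in the dimension at $\kappa\approx1$.

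With $k=1$ and an infinite epoch, SBCD-HTP becomes alternating projections. Qiu & Dogandžić (2010) and Hesse et al. (2014) prove its global convergence when projection onto the row space keeps more than half the energy of every $2s$-sparse vector. Taking a trace shows that this requires $n>d/2$, whereas our setting has $n\ll d$. Our traps build on the fixed-point condition for iterative hard thresholding, which Cartis & Thompson (2013) analyze for Gaussian matrices of proportional dimensions. The new difficulty is that an epoch is a product of arbitrarily many dependent, noncommuting block operators.

## 3 Preliminaries

The operator $HT(z,s)$ keeps $s$ entries of $z$ of largest magnitude, with ties broken arbitrarily. The vector $z_T$ agrees with $z$ on $T$ and is zero elsewhere, and $A_T$ is a column submatrix. The norm $\|\cdot\|$ is Euclidean or spectral.

**Assumption 1 (Gaussian model).** The columns $a_1,\dots,a_d$ of $A$ and the noise vector $a_0$ are independent $N(0,I_n/n)$. The signal $w^*$ is supported in a fixed set $S$ of size $s^*\ge1$. We observe $y=Aw^*+\nu a_0$ with $\nu\ge0$, and $F(w)=\frac12\|Aw-y\|^2$.

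**Assumption 2 (Dimensions).** The sets $G_1,\dots,G_k$ form a fixed partition of $[d]$ into blocks of size $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$, and
$$s\ge2s^*,\qquad s^2\log d\le cn,\qquad nk\le cd.$$

Throughout, $\xi\in(0,1)$ is an arbitrary fixed tolerance. The constants $c>0$ (small) and $C$ (large) depend only on $\xi$.

**Definition 1 (Epoch).** From an $s$-sparse snapshot $x^r$ with support $G$, set $w^0=x^r$. For $0\le t<m$, draw $j_t$ independently and uniformly from $[k]$, and set
$$w^{t+1}=w^t-\eta\,(\nabla F(w^t))_{G\cup G_{j_t}}.$$
Then $x^{r+1}=HT(w^m,s)$. The pair $(\eta,m)$ is *admissible* if $0<\eta\le\alpha$ and $1\le m\le\infty$.

This is Algorithm 1 of Anonymous (n.d.) with a full batch. It is also that algorithm with any batch size when all components of the finite sum equal $F$.

The bound $\eta\le\alpha$ is the usual inverse-smoothness rule. Appendix B shows that all eigenvalues of $A_{G\cup G_j}A_{G\cup G_j}^\top$ lie within $(1\pm8\sqrt\alpha)/\alpha$. In particular, for $\eta\ge3\alpha$ each inner step multiplies the residual norm by at least $3/2$.

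All expectations below are over the block draws, with the data fixed.

**Definition 2 (Optimal hard thresholding complexity).** For $\nu=0$, let $R^*(\epsilon)$ be the least $R$ for which some admissible pair gives $\mathbb E\|x^R-w^*\|^2\le\epsilon\|x^0-w^*\|^2$ for all $w^*$ supported in $S$ and all $s$-sparse $x^0$.

## 4 Lower Bounds for SBCD-HTP

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $R\ge1$. With probability at least $1-d^{-c}$ over the data, the following hold for every admissible $(\eta,m)$.*

*(a) Let $\nu=0$, $w^*=\mathbf 1_S$ and $k\le(1-\xi)\Gamma$. There is a start from which no snapshot ever contains a coordinate of $S$, whatever blocks are drawn.*

*(b) Let $\nu=0$ and $w^*=\mathbf 1_S$, with $S$ inside one block. There is a start $x^0\ne w^*$ with*
$$\mathbb E\|x^R-w^*\|^2\ge\tfrac12\exp\Big(-\frac{16R}{\Gamma+d/(nk)}\Big)\|x^0-w^*\|^2.$$

*(c) Let $\nu>0$, with $S$ inside one block. There are a multiple $w^*$ of $\mathbf 1_S$ and a start with $\|x^0-w^*\|\le\nu$ such that*
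$$\big(\mathbb E\|x^R-w^*\|^2\big)^{1/2}\ge c\,\nu\min\Big\{1,\frac\Gamma{\min\{k,R\}}\Big\}.$$
*For arbitrary $S$, the same holds with $1$ replaced by $s^{-1/2}$.*

*(d) Let $\nu=0$ and $x^0=0$. For every signal, $\|x^r-w^*\|\ge\|w^*\|/2$ whenever $r\le d/(5nk)$.*

**Remark 1.** Our instances have $\kappa\le2$ at sparsity $2s+s^*$. Take $k=10$, let $s$ be any large constant multiple of $s^*$, and let $m$ be as large as desired. Parts (a) and (d) then each contradict Theorem 1 of Anonymous (n.d.) under its restricted assumptions, and part (c) contradicts their Corollary 2. Their proof restricts the inner updates to at most $2s+s^*$ coordinates, which the algorithm does not do.

**Remark 2.** Anonymous (n.d.) draw the partition at random. Parts (a), (d) and the arbitrary-support form of (c) apply directly, since their signals and starts do not depend on the partition. The exponential rate in (b) also carries over, because a given partition with $S$ inside one block is drawn with a probability independent of $R$.

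## 5 Matching Upper Bounds

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $k\ge(1+\xi)\Gamma$. With probability at least $1-d^{-c}$ over the data, the following holds. Choose*
$$\min\{k,4(1+\Gamma)\}\le P\le k,\qquad\eta=Pn/d,\qquad m\ge k/(2P).$$
*Then for all $w^*$ supported in $S$, all $\nu\ge0$, all $s$-sparse $x^0$ and all $R$,*
$$\mathbb E\|x^R-w^*\|^2\le C\Big(\frac{\Gamma^2}{P^2}+\sigma^2s\Big)\nu^2+C\exp\Big(-\frac{cR}{P+d/(nk)}\Big)\Big(\nu^2+\frac{\|x^0-w^*\|^2}{\delta^2}\Big).$$

The parameter $P$ measures how strongly the step budget is concentrated. A larger $P$ lets weaker coordinates enter the support, but each must wait about $P$ epochs for its turn.

In both corollaries, Assumptions 1 and 2 hold and the probability is at least $1-2d^{-c}$. We take $S$ inside one block, which is needed only for the lower bounds.

**Corollary 1.** *Let $\epsilon\le\delta$. If $k\le(1-\xi)\Gamma$, then $R^*(\epsilon)=\infty$. If $k\ge(1+\xi)\Gamma$, then*
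$$R^*(\epsilon)=\Theta\Big(\Big(\Gamma+\frac d{nk}\Big)\log\frac1\epsilon\Big).$$

**Corollary 2.** *Let $\nu>0$, $s=O(s^*)$ and $k\ge(1+\xi)\Gamma$, and fix $R\ge C(\Gamma+\frac d{nk})\log n$. Consider the root mean squared error after $R$ epochs, in the worst case over signals on $S$ and starts with $\|x^0-w^*\|\le\nu$. Its infimum over admissible pairs is*
$$\Omega\Big(\frac{\nu\Gamma}{\min\{k,R\}}\Big)\qquad\text{and}\qquad O\Big(\frac{\nu\Gamma}{\min\{k,R/\log n\}}\Big).$$

For comparison, the claimed error $\sqrt{2s+s^*}\,\|\nabla F(w^*)\|_\infty$ is $O(\delta\nu)$ by Lemma 1(b), while $\nu\Gamma=\delta\nu\cdot d/n$.

## 6 Conclusion

Under Assumptions 1 and 2, the best choice of $k$ and of an admissible pair gives SBCD-HTP a worst-case noiseless complexity of $\Theta((1+\Gamma)\log(1/\epsilon))$ thresholdings for small $\epsilon$. With noise, the number of blocks and the number of thresholdings limit the accuracy in the same way.

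We have not treated narrower blocks, longer steps, larger $s$, or mini-batch noise in the upper bound. The lower bounds involving $\Gamma$ use a data-dependent start, and we do not claim them for a zero or random start.

## References

Anonymous. Efficient high-dimensional data representation learning via semi-stochastic block coordinate descent methods. Manuscript under double-blind review, n.d.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.

T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27(3):265–274, 2009.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. arXiv:1309.5406, 2013.

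J. Chen and Q. Gu. Accelerated stochastic block coordinate gradient descent for sparsity constrained nonconvex optimization. In *UAI*, 2016.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

R. Hesse, D. R. Luke, and P. Neumann. Alternating projections and Douglas-Rachford for sparse affine feasibility. *IEEE Trans. Signal Process.*, 2014. arXiv:1307.2009.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. In *ICML*, 2016.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

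H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

K. Qiu and A. Dogandžić. ECME thresholding methods for sparse signal reconstruction. arXiv:1004.4880, 2010.

F. Shang, B. Wei, H. Liu, Y. Liu, and J. Zhuo. Efficient relaxed gradient support pursuit for sparsity constrained non-convex optimization. arXiv:1912.00858, 2019.

P. Zhou, X. Yuan, and J. Feng. Efficient stochastic gradient hard thresholding. In *NeurIPS*, 2018.

Z. Zhou and N. Lin. Adaptive iterative hard thresholding for online high-dimensional quantile regression. arXiv:2606.28652, 2026.

# Appendix

## A Key Lemmas

Below, $K\ge1$ is an absolute constant. Until Section D.4, $O(\cdot)$ hides absolute constants only. We first choose $\zeta\le1/(100K)$ small in terms of $\xi$, and then $c$ small in terms of $\zeta$. Assumption 2 gives
$$\alpha\le c,\qquad\sigma s\le\sqrt{2c},\qquad1/d\le c,\qquad\log(d/s)\ge\tfrac12\log d.$$
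We use freely that $\alpha$, $\sigma s$ and $1/d$ are as small as needed in terms of $\zeta$.

Let $\bar A=[a_0,A]$, $\bar w=(\nu,w^*)$ and $H=\bar A^\top\bar A$, so that $y=\bar A\bar w$. Vectors in $\mathbb R^d$ are given a zero entry at index $0$, and $\mathbf 1_0$ is the unit vector at that index. For $G\subset[d]$ and a word $\pi=(j_1,\dots,j_l)$ over $[k]$ of length $|\pi|=l$, put
$$N^G_j=\alpha A_{G\cup G_j}A_{G\cup G_j}^\top-I,\qquad M^G_\pi=\bar A^\top N^G_{j_l}\cdots N^G_{j_1}\bar A.$$
The empty word gives $H$. Let $q=s-s^*$, so that $q\ge s/2\ge s^*$.

**Lemma 1.** *Fix $\bar w\neq0$. With probability $1-O(d^{-\zeta/4})$, the following hold for all $|G|\le s$, all nonempty $\pi$, and all index sets $T,V$ of size at most $2s$.*

*(a) $\|(H-I)_{T,V}\|\le K\sigma\sqrt s$. The diagonal entries of $M^G_\pi$ have magnitude at most $(\zeta/2)^{|\pi|}$. Its off-diagonal part, restricted to $T\times V$, has norm at most $(\zeta/2)^{|\pi|}\sigma\sqrt s$.*

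*(b) If $b$ is a multiple of $\bar w$ or of $\mathbf 1_0$, and $b_G=0$, then for all $j$,*
$$|(Hb)_j-b_j|\le K\sigma\|b\|,\qquad|(M^G_\pi b)_j|\le\zeta^{|\pi|}(|b_j|+\sigma\|b\|).$$

*(c) If $T\subset[d]\setminus S$ and $|T|=q$, then $\|H_{T,S\cup\{0\}}\|\le(1+\zeta)\sigma\sqrt q$.*

*(d) At least $s$ indices $j\in[d]\setminus S$ satisfy $|a_j^\top y|\ge(1-\zeta)\sigma\|\bar w\|$.*

Now consider one epoch from an $s$-sparse $x$ with support $G$. Write $z=w^m$ and $x^+=HT(z,s)$. Let $\gamma=\eta/\alpha$, $\theta=1-\gamma$ and $\vartheta=\theta+\gamma\zeta$, with $0^0=1$. The *weights* of coordinate $j$ are
$$\lambda_j=\eta\sum_{t<m:\ j\in G\cup G_{j_t}}\theta^t,\qquad\mu_j=\eta\sum_{t<m:\ j\in G\cup G_{j_t}}(\vartheta^t-\theta^t).$$
Put $g=\eta\sum_{t<m}\theta^t=\alpha(1-\theta^m)$. We have $\eta\sum_{t<m}\vartheta^t=\alpha(1-\vartheta^m)/(1-\zeta)\le(1+2\zeta)g$. Hence
$$\lambda_j\le g\le\alpha,\qquad\mu_j\le2\zeta g,\qquad\lambda_j=g\ \text{ for }j\in G.\tag{3}$$
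For $j\notin G$, the weights depend only on the draws and on the block containing $j$. We call them the weights of that block. They satisfy
$$\mathbb E\lambda_j\le n/d,\qquad\mathbb E\mu_j\le2\zeta n/d.\tag{4}$$

Finally, define
$$v(x)=\|(w^*-x)_S\|,\qquad B(x)=\sqrt{v(x)^2+\nu^2},\qquad u(x)=\max_{T\subset[d]\setminus S,\ |T|=q}\frac{\|x_T\|}{\sigma\sqrt q}.$$
An $s$-sparse $x$ satisfies $\|x_{S^c}\|\le\sigma\sqrt s\,u(x)$.

**Lemma 2.** *On the event of Lemma 1, the following hold for every admissible pair and every sequence of blocks.*

*(i) Write $\bar w-x=b+h$, where $b$ is as in Lemma 1(b) and $h$ is $2s$-sparse. For $j\in[d]$,*
$$\big|z_j-x_j-\lambda_j((Hb)_j+h_j)\big|\le\lambda_jK\sigma\sqrt s\|h\|+\mu_j\big(|b_j|+|h_j|+\sigma\|b\|+\sigma\sqrt s\|h\|\big).$$

*(ii) If $\nu=0$ and $|T|\le2s$, then $\|(z-x)_T\|\le2\alpha\|w^*-x\|$.*

*(iii) With $g'=(1-3\zeta)g$,*
$$u(x^+)\le u(z)\le(1-g')u(x)+g'(1+8\zeta)B(x).$$
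*Moreover, thresholding keeps every $j\in S$ with $|z_j|>\sigma u(z)$.*

## B Proofs of Key Lemmas

### B.1 Proof of Lemma 1

We use two standard facts, each of which fails with probability at most $2e^{-t^2/2}$.

- The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ (Davidson & Szarek, 2001).
- An $L$-Lipschitz function of a standard Gaussian vector lies within $Lt$ of its mean (Boucheron et al., 2013).

Let $\Omega$ be the set of matrices $\bar A$ for which $\|(H-I)_{T,T}\|\le K\sigma\sqrt s$ for all $|T|\le4s$, all $|H_{jj}-1|\le K\sigma/2$, and all $\|N_j^\emptyset\|\le7\sqrt\alpha$. The first fact and union bounds give $\mathbb P(\Omega)\ge1-1/d$; for the blocks, take $t=\sqrt n$.

Put $\chi=8\sqrt\alpha$. On $\Omega$ we have $\|\bar A_T\|\le2$ for $|T|\le2s$. Since
$$N_j^G-N_j^\emptyset=\alpha A_{G\setminus G_j}A_{G\setminus G_j}^\top,\tag{5}$$
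we get $\|N_j^G\|\le\chi$ and $\|A_{G\cup G_j}\|\le2/\sqrt\alpha$. The diagonal entries of $M_\pi^G$ are thus at most $4\chi^{|\pi|}\le(\zeta/2)^{|\pi|}$ in magnitude. Also, $N_j^G$ is $\chi$-Lipschitz on $\Omega$, from the Frobenius norm to the spectral norm.

*A concentration bound.* Fix $G$, a word $\pi$ of length $l\ge0$, and $2s$-sparse unit vectors $b,b'$ with disjoint supports. Changing one factor at a time shows that $f(\bar A)=b^\top M_\pi^Gb'$ is $4(l+1)\chi^l$-Lipschitz on $\Omega$.

Let $\Sigma$ negate the columns indexed by the support of $b$. It preserves the Gaussian law, the set $\Omega$ and every $N_j^G$, and it negates $f$. Extend $f$ from $\Omega$ to a function $\tilde f$ on all matrices with the same Lipschitz constant. Then $(\tilde f-\tilde f\circ\Sigma)/2$ obeys the same Lipschitz bound, has mean zero, and equals $f$ on $\Omega$. Therefore
$$\mathbb P\big(\Omega,\ |b^\top M_\pi^Gb'|>4(l+1)\chi^l\,t/\sqrt n\big)\le2e^{-t^2/2}.\tag{6}$$

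*Part (a).* Apply (6) to all $G$, all words, all pairs of disjoint supports, and $1/4$-nets of the corresponding spheres. There are $d^{O(s)+l}$ choices at length $l$. Taking $t^2$ to be a large multiple of $(l+1)s\log d$ makes the total failure probability over all $l$ at most $1/d$.

This bounds the submatrices with disjoint row and column sets by $O((l+1)^{3/2}\chi^l)\sigma\sqrt s$. For general $b,b'$, the off-diagonal part of $b^\top Mb'$ is four times the average of $b_U^\top Mb'_{U^c}$ over all index sets $U$. The same bound therefore holds for the off-diagonal part, up to a factor of four. For $l\ge1$ it is at most $(\zeta/2)^l\sigma\sqrt s$.

*Part (b).* First let $G=\emptyset$. Apply (6) to the $j$-th unit vector and to $b$ with its $j$-th entry removed and then normalized. Here $t^2=O((l+1)\log d)$ suffices. Adding the diagonal terms gives the first inequality, and gives the second with $(\zeta/2)^l$ in place of $\zeta^l$.

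For general $G$, telescope using (5):
$$|((M_\pi^G-M_\pi^\emptyset)b)_j|\le\alpha\sum_{i=1}^l\|(M^G_{\pi_{>i}})_{j,G}\|_1\,\|(M^\emptyset_{\pi_{<i}}b)_G\|_\infty.$$
The first factor is at most $2(\zeta/2)^{l-i}$ by (a). The second is at most $K(\zeta/2)^{i-1}\sigma\|b\|$, because $b_G=0$. The right side is thus at most $2K\alpha\zeta^{l-1}\sigma\|b\|\le\frac12\zeta^l\sigma\|b\|$, which proves (b).

*Part (c).* Condition on $\bar A_{S\cup\{0\}}$, whose norm is at most $1+\zeta/4$ on $\Omega$. Let $Q$ be an orthonormal basis of its range. Then $\sqrt nA_T^\top Q$ is a $q\times(s^*+1)$ standard Gaussian matrix. Take $t=(1+\zeta/4)\sqrt{2q\log(d/s)}$ and a union bound over at most $(2ed/s)^q$ sets $T$. Except with probability $O(d^{-\zeta/4})$,
$$\|A_T^\top Q\|\le(3\sqrt q+t)/\sqrt n\le(1+\zeta/2)\sigma\sqrt q.$$
Multiplying the two norm bounds proves (c).

*Part (d).* We have $\|y\|\ge(1-\zeta/2)\|\bar w\|$ on $\Omega$. Given $y$, the variables $a_j^\top y$ for $j\in[d]\setminus S$ are independent $N(0,\|y\|^2/n)$. Since $d/s$ is large, each exceeds $(1-\zeta/2)\sigma\|y\|$ in magnitude with probability at least $(s/d)^{1-\zeta/2}$. The expected number that do is at least $sd^{\zeta/4}/2$. Chebyshev's inequality completes the proof. □

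### B.2 Proof of Lemma 2

The residual $\rho_t=y-Aw^t$ satisfies $\rho_0=\bar A(\bar w-x)$ and $\rho_{t+1}=(\theta I-\gamma N^G_{j_t})\rho_t$. It decays geometrically, so $z$ is also defined for $m=\infty$. Expanding the product gives
$$\bar A^\top\rho_t=\Big(\theta^tH+\sum_{\pi\ne\emptyset}c_{t,\pi}M^G_\pi\Big)(\bar w-x),\qquad\sum_{\pi\ne\emptyset}|c_{t,\pi}|\zeta^{|\pi|}=\vartheta^t-\theta^t.\tag{7}$$
Also $z-x=\eta\sum_t(\bar A^\top\rho_t)_{G\cup G_{j_t}}$. Part (i) follows by applying Lemma 1(b) to $b$ and Lemma 1(a) to $h$ in (7).

For (ii), Lemma 1(a) bounds the contribution of $H$ by $(1+\zeta)g\|w^*-x\|$. It bounds that of the nonempty words by $4\zeta g\|w^*-x\|$.

For (iii), let $T\subset[d]\setminus S$ have size $q$, and abbreviate $u=u(x)$ and $B=B(x)$. Lemma 1(a) and (c) give
$$\|(H(\bar w-x))_T+x_T\|\le K\sigma^2su+(1+\zeta)\sigma\sqrt qB,$$
$$\|(M^G_\pi(\bar w-x))_T\|\le\zeta^{|\pi|}\big(\|x_T\|+\sigma\sqrt sB+\sigma^2su\big).$$
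Insert these in (7), use $\lambda_jx_j=gx_j$, and divide by $\sigma\sqrt q$. Since $s\le2q$, we obtain
$$u(z)\le(1-g+3\zeta g)u+(1+4\zeta)gB,$$
which implies the stated bound.

Finally, at most $q-1$ entries of $z$ outside $S$ exceed $\sigma u(z)$ in magnitude. So fewer than $s$ entries exceed it in total, and all of them are kept. □

## C Proof of Theorem 1

We apply Lemma 1 twice, once to the noiseless instance and once to the instance of part (c). Write $w^*=\omega\mathbf 1_S$ with $\omega>0$, and put $B=\|\bar w\|$. Let $J$ consist of the $s$ indices outside $S$ with the largest $|a_j^\top y|$, and set $\hat x=(A^\top y)_J$. By Lemma 1,
$$(1-\zeta)\sigma B\le|\hat x_j|\le K\sigma B\qquad(j\in J).$$

### C.1 The Trap

We claim that, from $x^0=\hat x$, the support stays equal to $J$ as long as every epoch satisfies
$$\lambda_j+\mu_j\le(1-11K\zeta)\,\delta B/\|w^*\|\quad\text{for all }j\in S.\tag{8}$$

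Suppose $x$ has support $J$ and $\|x-\hat x\|_\infty\le9K\zeta\sigma B$. Then $\|x\|_\infty\le2K\sigma B$ and $K\sigma\sqrt s\|x\|\le\zeta\sigma B$. Lemma 2(i) with $b=\bar w$ and $h=-x$ gives
$$|z_j-x_j-\lambda_j(a_j^\top y-x_j)|\le\mu_jw_j^*+9K\zeta g\sigma B.$$

For $j\in J$, this yields
$$|z_j-\hat x_j|\le(1-g)|x_j-\hat x_j|+9K\zeta g\sigma B\le9K\zeta\sigma B,$$
and so $|z_j|\ge(1-10K\zeta)\sigma B$.

For $j\notin J$, we use $|a_j^\top y|\le w_j^*+K\sigma B$ and $\omega=\|w^*\|/\sqrt{s^*}$. By (8),
$$|z_j|\le(\lambda_j+\mu_j)w_j^*+2K\alpha\sigma B<(1-10K\zeta)\sigma B.$$
Thresholding therefore selects $J$, and the claim follows by induction.

Suppose now that $S$ lies in one block. Then (8) is a single condition on the weights of that block. By (4) and Markov's inequality, it fails with probability at most
$$2\|w^*\|/(\Gamma B),\tag{9}$$
independently in each epoch.

### C.2 Parts (a), (b) and (d)

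*Part (a).* Here $B=\|w^*\|$, and $k\le(1-\xi)\Gamma$ means $\alpha\le(1-\xi)\delta$. By (3), condition (8) always holds once $\zeta\le\xi/(13K)$.

*Part (b).* Suppose first that $\Gamma\ge1/\alpha$. Start from $\hat x$, which satisfies $\|\hat x-w^*\|^2\le2\|w^*\|^2$. By (9),
$$\mathbb E\|x^R-w^*\|^2\ge(1-2/\Gamma)^R\|w^*\|^2\ge\tfrac12e^{-4R/\Gamma}\|\hat x-w^*\|^2.$$

Now suppose $\Gamma<1/\alpha$. If $\|x-w^*\|\le1/4$, then $S\subset G$, and Lemma 2(ii) gives $\|z-w^*\|_\infty<1/2$. Thresholding keeps $S$ and the $q$ largest other entries, so
$$\|x^+-w^*\|=\max_{T\supset S,\ |T|=s}\|(z-w^*)_T\|.$$
By Lemma 2(ii), this lies between $(1-2\alpha)\|x-w^*\|$ and $(1+2\alpha)\|x-w^*\|$; for the lower bound take $T\supset G$. Any start with $0<\|x^0-w^*\|\le2^{-R-2}$ thus has $\|x^R-w^*\|^2\ge e^{-8\alpha R}\|x^0-w^*\|^2$. In either case (b) follows.

*Part (d).* Lemma 2(ii) uses only Lemma 1(a), so it holds for every signal. It gives $\|x^+\|\le(1+2\alpha)\|x\|+2\alpha\|w^*\|$. Hence $\|x^r\|\le(e^{2\alpha r}-1)\|w^*\|\le\|w^*\|/2$ for $r\le1/(5\alpha)$.

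### C.3 Part (c)

Choose $\omega$ so that
$$\|w^*\|=\nu\min\Big\{\varrho_0,\frac\Gamma{42\min\{k,R\}}\Big\}.$$
Here $\varrho_0=1/2$ for the one-block statement, and $\varrho_0=\zeta/(4K\sqrt s)$ for the general one. The start $\hat x$ is within $\nu$ of $w^*$. It suffices to prove $\mathbb E\|x^R-w^*\|^2\ge\|w^*\|^2/2$.

If $k\le R$, then $\delta B/\|w^*\|\ge42\alpha$, so (8) always holds. If $R<k$ and $S$ lies in one block, then by (9), condition (8) holds in all $R$ epochs with probability at least $1/2$.

It remains to treat $R<k$ with arbitrary $S$. Some coordinates of $S$ may now enter, and we must show that the trap survives this. The choice of $\omega$ gives $\omega\ge4K\sigma\nu$, because $\varrho_0\ge4K\delta$ and $\Gamma/(42R)\ge\delta/(42\alpha)\ge4K\delta$.

Put $\psi_j=\nu H_{j0}$, so that $|\psi_j|\le K\sigma\nu\le\omega/4$. For $j\in J$, Lemma 1(a) gives $|\hat x_j-\psi_j|\le\zeta\sigma\nu$, and hence $|\psi_j|\ge(1-2\zeta)\sigma\nu$. We maintain the following invariant, which $\hat x$ satisfies:

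- the support $G$ has size $s$ and lies in $J\cup S$;
- $|x_j-\psi_j|\le\sigma\nu/4$ for $j\in G\cap J$;
- $-g\omega/4\le x_j\le2\omega$ for $j\in S$.

Under the invariant, $h=w^*-x$ satisfies $\|h\|\le2\|w^*\|+2K\sigma\sqrt s\,\nu$, so $K\sigma\sqrt s\|h\|\le\zeta\sigma\nu$. Lemma 2(i) with $b=\nu\mathbf 1_0$ gives
$$|z_j-x_j-\lambda_j(\psi_j+h_j)|\le\mu_j|h_j|+5\zeta g\sigma\nu.$$
The right side is at most $g\sigma\nu/4$ on $G\cap J$ and at most $g\omega/16$ on $S$. This gives four estimates.

1. For $j\in G\cap J$: $|z_j-\psi_j|\le\sigma\nu/4$, and so $|z_j|\ge\sigma\nu/2$.
2. For $j\in G\cap S$: $g\omega/4\le z_j\le2\omega$.
3. For $j\in S\setminus G$: $-g\omega/4\le z_j\le2\omega$, and $|z_j|\le(\lambda_j+\mu_j)\omega+\sigma\nu/100$.
4. For all other $j$: $|z_j|\le\sigma\nu/100$.

If $g\omega<\sigma\nu/4$, these estimates keep the support equal to $J$ forever. Otherwise all $s$ coordinates of $G$ have $|z_j|\ge\sigma\nu/16$. Then only coordinates of $S$ can enter, and the invariant persists.

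An entering coordinate must have $(\lambda_j+\mu_j)\omega\ge\sigma\nu/20$. By (4) and Markov's inequality, this has probability at most $21\|w^*\|/(\Gamma\nu)\le1/(2R)$ in each epoch. Each $j\in S$ is therefore absent from $x^R$ with probability at least $1/2$. Summing over $j$ completes the proof. □

## D Proofs of Theorem 2 and Corollaries 1 and 2

We use only Lemma 1(a), Lemma 1(c), and Lemma 1(b) for $\mathbf 1_0$. The conclusions therefore hold simultaneously for all $w^*$ supported in $S$ and all $\nu$.

Call an epoch *good* for a block if the weights of that block satisfy $\lambda\ge\ell$ and $\mu\le3\zeta\lambda$. In Sections D.1–D.3 we assume that each block has a good epoch with probability at least $p>0$, and that
$$\varrho:=\delta/\ell\le1/(1+\xi).$$
Necessarily $\ell\le g$. We choose $\ell$ and $p$ in Section D.4.

Let $\Phi(x)=\max\{B(x),u(x)/(1+8\zeta)\}$. Write $e^r=w^*-x^r$, $v_r=v(x^r)$ and $\Phi_r=\Phi(x^r)$, and put
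$$E=\Phi_0,\qquad\beta=K\sigma(E+\sqrt s\,v_0),\qquad\tau=(1+27\zeta)\sigma E.$$
Since $\delta\le\alpha\varrho$, we have $\sqrt{s^*}\beta\le\zeta(\varrho E+v_0)$.

### D.1 Stability

We claim that, for all $r$ and all draws,
$$v_r\le(1+\zeta)v_0+8\sqrt{s^*}\beta\le(1+9\zeta)v_0+8\zeta\varrho E,\qquad\Phi_r\le(1+17\zeta)E.\tag{10}$$

Assume (10) up to the current snapshot $x$, whose error is $e$. Lemma 2(iii) gives $\sigma u(z)\le\tau\le2\beta$. The first bound in (10), together with $\|e\|\le v(x)+\sigma\sqrt s\,u(x)$, gives $K\sigma(\nu+\sqrt s\|e\|)\le\frac32\beta$. Lemma 2(i) with $b=\nu\mathbf 1_0$ and $h=e$ now yields
$$|z_j-x_j-\lambda_je_j|\le\mu_j|e_j|+\tfrac32(\lambda_j+\mu_j)\beta\le2\zeta g|e_j|+2g\beta.\tag{11}$$
For $j\in S$ we obtain three rules.

- If $x_j\ne0$, then $|w_j^*-z_j|\le(1-g/2)|e_j|+(g/2)4\beta$.
- If $x_j=0$, then $|w_j^*-z_j|\le(1+\zeta)|w_j^*|+\beta$.
- If $x_j^+=0$, then $|z_j|\le2\beta$ and the new error is $|w_j^*|$.

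Let $r_j$ be the first time at which coordinate $j$ of the snapshot is zero. The rules imply
$$\begin{aligned}|e_j^r|&\le(1-g/2)^r|e_j^0|+4\beta&&(r<r_j),\\|w_j^*|&\le(1-g/2)^{r_j}|e_j^0|+6\beta&&(\text{once }r_j\text{ is reached}),\\|e_j^r|&\le\max\{(1+\zeta)|w_j^*|+\beta,\ 4\beta\}&&(r\ge r_j).\end{aligned}\tag{12}$$
Thus $|e_j^r|\le(1+\zeta)|e_j^0|+8\beta$ up to and including the next snapshot. This proves the bound on $v_r$, and hence $B(x^r)\le(1+17\zeta)E$. Lemma 2(iii) gives the required bound on $u$, which closes the induction.

### D.2 Large Coordinates Enter and Stay

Call $j\in S$ *large* if $(1-5\zeta)|w_j^*|-3\beta>\tau/\ell$. Take a large $j$, assume by symmetry that $w_j^*>0$, and put $L=2\zeta g(w_j^*+2\beta)$.

If $x_j=0$, then (11) gives $z_j\ge-L$. If the epoch is also good for the block of $j$, it gives
$$z_j\ge\lambda_j\big((1-3\zeta)w_j^*-2\beta\big)>\tau.$$
If $x_j\ne0$ and $x_j\ge-L$, then (11) gives
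$$z_j\ge(1-g)x_j-2\zeta g|x_j|+g\big((1-2\zeta)w_j^*-2\beta\big)\ge g\big((1-4\zeta)w_j^*-3\beta\big)>\tau.$$

Entries of $S$ above $\tau$ are kept. So a large coordinate at zero leaves zero no later than the next good epoch, and it never returns. Its time at zero is a single interval, which lasts more than $N$ epochs with probability at most $(1-p)^N$.

Let $D$ be an even integer of order $(1/g+1/p)\log(1/\zeta)$ such that $(1-p)^{D/2}\le\zeta^2$ and $(1-g/2)^{D/2}\le\zeta$. For large $j$, let $I_j$ indicate that the interval at zero lasts more than $D/2$ epochs. For other $j$, put $I_j=0$. Then $\mathbb EI_j\le\zeta^2$.

If $j$ is large and $I_j=0$, at least $D/2$ of the first $D$ epochs begin with $x_j\ne0$. Apply (12) up to time $r_j$, the second rule on leaving zero, and the first rule afterwards. This gives $|e_j^D|\le2\zeta|e_j^0|+8\beta$.

If $j$ is not large, then $|w_j^*|\le(\tau/\ell+3\beta)/(1-5\zeta)$, and we apply (12) directly. If $I_j=1$, we use the bound from Section D.1. In all cases,
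$$|e_j^D|\le(1+O(\zeta))\sigma E/\ell+8\beta+2(\zeta+I_j)|e_j^0|.$$
Minkowski's inequality gives
$$(\mathbb Ev_D^2)^{1/2}\le(1+O(\zeta))\varrho E+O(\zeta)v_0.\tag{13}$$

### D.3 Contraction

Apply (10) again, now starting from $x^D$. For every $r\ge D$,
$$v_r\le\bar v:=(1+9\zeta)v_D+16\zeta\varrho E.$$
The variable $\bar v$ is at most $3E$ and also satisfies (13). Iterating Lemma 2(iii) over the next $D$ epochs gives
$$\Phi_{2D}\le(\bar v^2+\nu^2)^{1/2}+2\zeta E.$$

Let $X_i=\mathbb E\Phi_{2Di}^2$ and $Y_i=\mathbb Ev_{2Di}^2$. Restarting the argument at each time $2Di$, and using $v_0\le E$ and $\nu\le E$, we obtain
$$X_{i+1}\le\nu^2+(\varrho^2+O(\zeta))X_i,\qquad Y_{i+1}\le3\varrho^2X_i+Y_i/2.$$
For small $\zeta$, the coefficient $\varrho^2+O(\zeta)$ is at most $1-\xi/2$. Hence
$$X_i\le C\nu^2+e^{-ci}X_0,\qquad Y_i\le C\varrho^2\nu^2+Ce^{-ci}X_0.$$

The bounds (10) control the times between multiples of $2D$. We also have $\|e^r\|^2\le v_r^2+2\sigma^2s\Phi_r^2$. Finally, $X_0\le\nu^2+\|e^0\|^2/\delta^2$, because $\sigma\sqrt q\ge\delta$ and $\delta\le1$. Therefore
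$$\mathbb E\|e^R\|^2\le C(\varrho^2+\sigma^2s)\nu^2+C\exp\Big(-\frac{cR}{1/g+1/p}\Big)\Big(\nu^2+\frac{\|e^0\|^2}{\delta^2}\Big).\tag{14}$$

### D.4 Proof of Theorem 2

Suppose $P=k$. Then $\theta=0$ and $g=\alpha$. By (3), the epoch is good with $\ell=\alpha$ for the first block drawn. Thus $p=1/k$ and $\varrho=\Gamma/k\le1/(1+\xi)$.

Suppose $P<k$, so that $P\ge4(1+\Gamma)$ and $\gamma=P/k$. Let $m_0=\lceil1/(2\gamma)\rceil\le m$. Then $g\ge\alpha(1-e^{-1/2})\ge\alpha/3$. For $t<m_0$,
$$\theta^t\ge\tfrac12,\qquad\vartheta^t-\theta^t\le t\gamma\zeta\le\zeta\theta^t.$$

A given block is drawn before time $m_0$ with probability at least $1-e^{-1/(2P)}\ge4/(9P)$. In that case $\lambda\ge\eta/2$. The steps before $m_0$ contribute at most $\zeta\lambda$ to $\mu$.

The contribution of the later steps to $\mu$ is independent of the earlier draws. By (4), it is at most $4\zeta n/d\le\zeta\eta$ with probability at least $1/2$. When both events occur, $\mu\le3\zeta\lambda$. We may therefore take $\ell=\eta/2$ and $p=1/(5P)$, which gives $\varrho=2\Gamma/P\le1/2$.

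In both cases $\varrho\le2\Gamma/P$ and $1/g+1/p\le5(P+1/\alpha)$. Substituting in (14) proves the theorem. □

### D.5 Proofs of Corollaries 1 and 2

For Corollary 1, the start in Theorem 1(a) keeps the squared error at least half its initial value forever. The finite lower bound is Theorem 1(b). For the upper bound, apply Theorem 2 with $\nu=0$ and $P=\min\{k,4(1+\Gamma)\}$. The prefactor $C/\delta^2$ is absorbed because $\epsilon\le\delta$.

For Corollary 2, the lower bound is Theorem 1(c), since $\min\{k,R\}\ge\Gamma$. For the upper bound, take $P=\min\{k,R/(C'\log n)\}$ with $C'$ large. When the constant in the assumption on $R$ is large compared with $C'$, this $P$ is allowed in Theorem 2, and the exponential factor is at most $n^{-2}\le\delta^4$. The mean squared error is then $O((\Gamma^2/P^2+\delta^2)\nu^2)$. Since $\delta\le\Gamma/k\le\Gamma/P$, the result follows. □
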